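# A short proof of the error bounds for sequential function approximation with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the upper and lower bounds of Shin, Wu and Xiu on the expected error of sequential function approximation with noisy data. Adding a suitable affine function to the squared error removes the forcing term from the error recursion. Both bounds then follow from the sign of one quadratic form, and no series has to be summed. The sampling measure and the regularization are general, and the constants are unchanged. We also prove that the expected error has a limit, which the original statement presupposes.

*Keywords:* Approximation theory; Randomized algorithm; Noisy data; Lyapunov function

## 1. Introduction

We consider the recovery of a function $f$ from noisy values at random points $\mathbf x_1,\mathbf x_2,\dots$. The sequential approximation (SA) method of Shin, Wu and Xiu [9] updates its approximation once per sample and then discards the sample. It extends the noiseless methods of [10,13], which grew out of the randomized Kaczmarz method [11]. The main result of [9] is Theorem 3.3, together with its coefficient form, Lemma 3.2. It bounds the expected squared error from above and below, at every step and in the limit, for a general sampling measure and a regularization parameter that may depend on the sample point.

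Without regularization, each step is an orthogonal projection and short proofs are well known, cf. [8,14,4]. An exact error formula for that case is given in [12]. For regularized iterations, [2,5] prove upper bounds, with other constants, around a weighted least squares solution. We know of no proof of the general two-sided result other than the one in [9].

The difficulty is that regularization creates a cross term, linear in the error. In [9, Appendix B] it is treated as a forcing term that varies with the step. The initial guess is reduced to zero, and the mean iterate is found by summing a matrix geometric series in an eigenbasis. The result is inserted into the error recursion, whose solution is a convolution that is then evaluated and rearranged.

This paper makes two contributions. (1) We cancel the cross term and the constant term before iterating, by adding an affine function to the squared error. The reduction, the series and the convolution are then unnecessary, and one identity yields both bounds. (2) We supply two points left implicit in [9]: the lower rate is nonnegative, as the induction requires, and the limit of the expected error exists.

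The tools are classical. The one-step moment formulas, which we rederive, appear in [9] and are akin to the energy relations of adaptive filtering [1]. Centering the mean at its fixed point is used in [2,5,12]. Correcting a Lyapunov function to cancel an unwanted term is a standard device in stochastic approximation [7], and the coupling used for the limit is standard for iterated random functions [3]. What we add is the particular correction, and the observation that it reproduces the bounds of [9] exactly. No cited result is used in the proofs.

Section 2 fixes the setting. Section 3 states the method and its error bounds, and Section 4 works out two examples. The proofs are in the appendices, after the conclusion.

## 2. Setup

Let $\omega$ be a probability measure on $D\subseteq\mathbb R^d$, and let $f\in L^2_\omega(D)$. Let $V\subset L^2_\omega(D)$ have the orthonormal basis $\psi_1,\dots,\psi_N$, and put $\boldsymbol\Psi=(\psi_1,\dots,\psi_N)^\top$. We write the orthogonal projection of $f$ onto $V$ and its residual as

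$$
\mathcal P_Vf=\langle\hat{\mathbf c},\boldsymbol\Psi\rangle,\qquad g=f-\mathcal P_Vf .
$$

A norm without a subscript is Euclidean.

The data are $f_k=f(\mathbf x_k)+\epsilon_k$. The pairs $(\mathbf x_k,\epsilon_k)$ are independent, each $\mathbf x_k$ has law $\mu$, and

$$
\mathbb E(\epsilon_k\mid\mathbf x_k)=0,\qquad
\mathbb E(\epsilon_k^2\mid\mathbf x_k)=\sigma^2(\mathbf x_k).
\tag{2.1}
$$

The noises need not be identically distributed.

## 3. Sequential approximation methods

We first recall the method and then state its error bounds. The three results of [9] that we reprove first keep their original numbers.

### 3.1. General method

Let $\gamma\ge0$ be a function on $D$ with $\|\boldsymbol\Psi\|^2+\gamma>0$ $\mu$-almost everywhere, and put $\gamma_k=\gamma(\mathbf x_k)$. Starting from any fixed $p^{(0)}\in V$, the SA method sets

$$
p^{(k)}=\underset{p\in V}{\operatorname{argmin}}
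\Big(\|p-p^{(k-1)}\|_{L^2_\omega}^2+\frac1{\gamma_k}\,|p(\mathbf x_k)-f_k|^2\Big).
\tag{3.1}
$$

When $\gamma_k=0$, the second term is replaced by the constraint $p(\mathbf x_k)=f_k$.

**Theorem 3.1.** *The coefficients of $p^{(k)}=\langle\mathbf c^{(k)},\boldsymbol\Psi\rangle$ satisfy*

$$
\mathbf c^{(k)}=\mathbf c^{(k-1)}+
\frac{f_k-\langle\mathbf c^{(k-1)},\boldsymbol\Psi(\mathbf x_k)\rangle}
{\|\boldsymbol\Psi(\mathbf x_k)\|^2+\gamma_k}\,\boldsymbol\Psi(\mathbf x_k).
\tag{3.2}
$$

**Proof.** Given in Appendix A. □

### 3.2. Error analysis

#### 3.2.1. Notations

Define the weights

$$
a=\frac1{\|\boldsymbol\Psi\|^2+\gamma},\qquad b=\gamma a^2,
\qquad\text{so that}\quad a-b=a^2\|\boldsymbol\Psi\|^2 .
\tag{3.3}
$$

The measures $\tilde\mu,\tilde\nu,\tilde\omega$ of [9] have densities $a$, $b$, $a-b$ with respect to $\mu$. The quantities in the bounds of [9] are therefore

$$
\begin{aligned}
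\boldsymbol\Sigma&=\int a\,\boldsymbol\Psi\boldsymbol\Psi^\top d\mu, &
\boldsymbol\Sigma_*&=\int (a+b)\,\boldsymbol\Psi\boldsymbol\Psi^\top d\mu,\\
\mathbf e&=\int a\,g\,\boldsymbol\Psi\,d\mu, &
\mathbf e_*&=\int b\,g\,\boldsymbol\Psi\,d\mu, &
\mathcal E&=\int(a-b)(g^2+\sigma^2)\,d\mu .
\end{aligned}
\tag{3.4}
$$

As in [9], $\boldsymbol\Sigma$ is taken to be positive definite and $\mathcal E$ finite. Since $(a+b)\|\boldsymbol\Psi\|^2=1-(\gamma a)^2\le1$, we have

$$
0\prec\boldsymbol\Sigma\preceq\boldsymbol\Sigma_*\preceq\mathbf I .
\tag{3.5}
$$

Let $\lambda^*_{\min}$ and $\lambda^*_{\max}$ be the extreme eigenvalues of $\boldsymbol\Sigma_*$. By (3.5), the rates

$$
r_\ell=1-\lambda^*_{\max},\qquad r_u=1-\lambda^*_{\min}
$$

satisfy $0\le r_\ell\le r_u<1$.

To state the bounds in their original form, write $\boldsymbol\Sigma=\mathbf Q^\top\operatorname{diag}(\lambda_i)\mathbf Q$ with $\mathbf Q$ orthogonal. For $r<1$ let

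$$
\mathbf D^{(k)}(r)=\operatorname{diag}\left(\frac{r^k-(1-\lambda_i)^k}{\lambda_i(1-r-\lambda_i)}\right),
$$

$$
\mathcal B_k(r)=2\mathbf e_*^\top\Big(\mathbf Q^\top\mathbf D^{(k)}(r)\mathbf Q\big(\boldsymbol\Sigma(\hat{\mathbf c}-\mathbf c^{(0)})+\mathbf e\big)
+\frac{1-r^k}{1-r}\boldsymbol\Sigma^{-1}\mathbf e\Big),
$$

$$
F_k(r)=r^k\|\mathbf c^{(0)}-\hat{\mathbf c}\|^2+\frac{1-r^k}{1-r}\,\mathcal E+\mathcal B_k(r).
\tag{3.6}
$$

At $r=1-\lambda_i$, the $i$-th diagonal entry of $\mathbf D^{(k)}(r)$ is defined by continuity. For $k\ge1$ it equals $-kr^{k-1}/\lambda_i$.

#### 3.2.2. Errors for the general method

We begin with the coefficients.

**Lemma 3.2.** *For every $k\ge0$,*

$$
F_k(r_\ell)\le\mathbb E\|\mathbf c^{(k)}-\hat{\mathbf c}\|^2\le F_k(r_u).
\tag{3.7}
$$

*The middle term converges as $k\to\infty$, and*

$$
\frac{2\mathbf e_*^\top\boldsymbol\Sigma^{-1}\mathbf e+\mathcal E}{\lambda^*_{\max}}
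\le\lim_{k\to\infty}\mathbb E\|\mathbf c^{(k)}-\hat{\mathbf c}\|^2\le
\frac{2\mathbf e_*^\top\boldsymbol\Sigma^{-1}\mathbf e+\mathcal E}{\lambda^*_{\min}} .
\tag{3.8}
$$

**Proof.** Given in Appendix B. □

The main theorem is the same statement for functions.

**Theorem 3.3.** *For every $k\ge0$,*

$$
\|g\|^2_{L^2_\omega}+F_k(r_\ell)\le\mathbb E\|p^{(k)}-f\|^2_{L^2_\omega}\le\|g\|^2_{L^2_\omega}+F_k(r_u).
$$

*The middle term converges as $k\to\infty$, and*

$$
\|g\|^2_{L^2_\omega}+\frac{2\mathbf e_*^\top\boldsymbol\Sigma^{-1}\mathbf e+\mathcal E}{\lambda^*_{\max}}
\le\lim_{k\to\infty}\mathbb E\|p^{(k)}-f\|^2_{L^2_\omega}\le
\|g\|^2_{L^2_\omega}+\frac{2\mathbf e_*^\top\boldsymbol\Sigma^{-1}\mathbf e+\mathcal E}{\lambda^*_{\min}} .
$$

**Proof.** Since $g\perp V$, we have $\|p^{(k)}-f\|^2_{L^2_\omega}=\|g\|^2_{L^2_\omega}+\|\mathbf c^{(k)}-\hat{\mathbf c}\|^2$. Now apply Lemma 3.2. □

Two points matter when comparing with [9]. First, the norms in $\mathcal E$ are those of $\tilde\omega$, not $\omega$, which is how $\mathcal E$ enters [9, (B.4)]. Second, the two finite-step displays of [9, Theorem 3.3] have their coefficients of $\mathcal E$ interchanged relative to [9, Lemma 3.2], from which they are deduced. Section 4.2 shows that this is a misprint, and it is corrected above.

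#### 3.2.3. Errors for special cases

When $\gamma\equiv0$ we have $b=0$, hence $\boldsymbol\Sigma_*=\boldsymbol\Sigma$, $\mathbf e_*=\mathbf 0$ and $\mathcal B_k=0$. Lemma 3.2 then becomes [9, Theorem 3.8]. The equalities of [9, Theorems 3.7 and 3.9] follow as well.

**Corollary 3.4.** *Suppose $\boldsymbol\Psi\ne\mathbf 0$ $\omega$-almost everywhere. Let $\gamma=\tau\|\boldsymbol\Psi\|^2$ with $\tau\ge0$, and let $d\mu=N^{-1}\|\boldsymbol\Psi\|^2d\omega$. Then*

$$
\mathbb E\|\mathbf c^{(k)}-\hat{\mathbf c}\|^2
=r^k\|\mathbf c^{(0)}-\hat{\mathbf c}\|^2+\frac{1-r^k}{1+2\tau}\big(\|g\|_{L^2_\omega}^2+\|\sigma\|_{L^2_\omega}^2\big),
\qquad r=1-\frac{1+2\tau}{N(1+\tau)^2}.
$$

**Proof.** Put $\kappa=1/(N(1+\tau)^2)$. Then $a\,d\mu=(1+\tau)\kappa\,d\omega$ and $b\,d\mu=\tau\kappa\,d\omega$. Hence $\boldsymbol\Sigma_*=(1+2\tau)\kappa\mathbf I$, $\mathbf e_*=\mathbf 0$ and $\mathcal E=\kappa(\|g\|_{L^2_\omega}^2+\|\sigma\|_{L^2_\omega}^2)$. Both bounds in (3.7) equal the stated expression. □

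## 4. Examples

Both examples use $D=[-1,1]$, $d\omega=dx/2$ and $\mathbf c^{(0)}=\hat{\mathbf c}=\mathbf 0$. They can be checked by hand.

### 4.1. One basis function

This example shows the idea of the proof. Take $\psi_1=1$, $f=\operatorname{sign}x$, $\mu=\omega$ and $\sigma=0$. Let $\gamma=0$ for $x<0$ and $\gamma=1$ otherwise. One step sends the error $u$ to $u'=-1$ or to $u'=(u+1)/2$, with equal probabilities. Thus

$$
\mathbb E u'=\frac{u-1}4,\qquad \mathbb E(u')^2=\frac{u^2+2u+5}8 .
$$

The second formula contains a cross term and a constant. Both disappear for $\Phi(u)=u^2-2u-\frac97$, which satisfies $\mathbb E\Phi(u')=\Phi(u)/8$. The error $u_k$ after $k$ steps therefore has $\mathbb E\Phi(u_k)=-\frac97\,8^{-k}$. Since $\mathbb Eu_k=(4^{-k}-1)/3$, we obtain

$$
\mathbb Eu_k^2=\frac{13}{21}+\frac23\,4^{-k}-\frac97\,8^{-k}.
$$

This is $F_k(1/8)$, and here $r_\ell=r_u=1/8$.

### 4.2. Two basis functions

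Take $\psi_1=\sqrt2\,\mathbf 1_{[-1,0)}$, $\psi_2=\sqrt2\,\mathbf 1_{[0,1]}$, $f=0$, $\gamma=0$ and $\sigma=1$. Let $\mu$ give the two halves of $D$ the masses $1/4$ and $3/4$. Then $r_\ell=1/4$, $r_u=3/4$, $\mathcal E=1/2$ and $\mathcal B_k=0$.

Each step overwrites one coefficient with $\epsilon_k/\sqrt2$, so $\mathbb E\|\mathbf c^{(2)}\|^2=11/16$. Inequality (3.7) reads

$$
\frac58\le\frac{11}{16}\le\frac78 .
$$

Interchanging the coefficients of $\mathcal E$ would make both inequalities false. Computing $\mathcal E$ with $\omega$ would give the false lower bound $5/4$.

## 5. Conclusion

The error bounds of [9] say that the squared error, after an affine correction, obeys a homogeneous one-step inequality in expectation. The lengthy term $\mathcal B_k$ appears when the correction is subtracted again. This gives the upper and lower bounds together, with their original constants.

## Appendix A. Proof of Theorem 3.1

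We use a slack variable, as is customary for regularized row-action methods, cf. [6]. For $p=\langle\mathbf c,\boldsymbol\Psi\rangle$ put $\boldsymbol\delta=\mathbf c-\mathbf c^{(k-1)}$, and let $\rho=f_k-p^{(k-1)}(\mathbf x_k)$. For every $\gamma_k\ge0$, problem (3.1) amounts to minimizing $\|\boldsymbol\delta\|^2+s^2$ over the hyperplane

$$
\langle\boldsymbol\delta,\boldsymbol\Psi(\mathbf x_k)\rangle+\sqrt{\gamma_k}\,s=\rho
$$

in $\mathbb R^{N+1}$. The shortest vector in a hyperplane is parallel to its normal. Hence $(\boldsymbol\delta,s)=a(\mathbf x_k)\,\rho\,(\boldsymbol\Psi(\mathbf x_k),\sqrt{\gamma_k})$, which is (3.2). □

## Appendix B. Proof of Lemma 3.2

Put

$$
\mathbf u_k=\mathbf c^{(k)}-\hat{\mathbf c},\qquad \mathbf G=\mathbf I-\boldsymbol\Sigma,\qquad \mathbf m=\boldsymbol\Sigma^{-1}\mathbf e .
$$

### B.1. Preliminary

By (3.2), $\mathbf u_k=T_k\mathbf u_{k-1}$, where

$$
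T_k\mathbf u=\mathbf u+a(y-t)\boldsymbol\Psi,\qquad y=g+\epsilon_k,\qquad t=\langle\mathbf u,\boldsymbol\Psi\rangle,
$$

and all functions are evaluated at $\mathbf x_k$. The random map $T_k$ is independent of $\mathbf u_{k-1}$. Squaring and using (3.3),

$$
\|T_k\mathbf u\|^2=\|\mathbf u\|^2-(a+b)t^2+2bty+(a-b)y^2 .
$$

Every term is integrable, and every $\mathbf u_k$ is square integrable, because $\mathbb E\|ay\boldsymbol\Psi\|^2=\mathcal E$, $\|at\boldsymbol\Psi\|\le\|\mathbf u\|$ and $0\le b\le a$. For fixed $\mathbf u$, (2.1) and (3.4) give

$$
\mathbb E\,T_k\mathbf u-\mathbf m=\mathbf G(\mathbf u-\mathbf m),\qquad
\mathbb E\|T_k\mathbf u\|^2=\mathbf u^\top(\mathbf I-\boldsymbol\Sigma_*)\mathbf u+2\mathbf e_*^\top\mathbf u+\mathcal E .
\tag{B.1}
$$

### B.2. Proof of the bounds (3.7)

Suppose first that $r<1$ is not an eigenvalue of $\mathbf G$. Define the corrected squared error

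$$
\Phi(\mathbf u)=\|\mathbf u\|^2+\mathbf w^\top(\mathbf u-\mathbf m)-L,
\qquad
\mathbf w=2(r\mathbf I-\mathbf G)^{-1}\mathbf e_*,\qquad
L=\frac{\mathcal E+2\mathbf e_*^\top\mathbf m}{1-r}.
$$

By (B.1) and the choice of $\mathbf w$ and $L$,

$$
\begin{aligned}
\mathbb E\,\Phi(T_k\mathbf u)
&=\mathbf u^\top(\mathbf I-\boldsymbol\Sigma_*)\mathbf u
+\underbrace{(2\mathbf e_*+\mathbf G\mathbf w)^\top}_{=\,r\mathbf w^\top}(\mathbf u-\mathbf m)
+\underbrace{\mathcal E+2\mathbf e_*^\top\mathbf m-L}_{=\,-rL}\\
&=r\,\Phi(\mathbf u)+\mathbf u^\top\big((1-r)\mathbf I-\boldsymbol\Sigma_*\big)\mathbf u .
\end{aligned}
\tag{B.2}
$$

In the definition of $\mathcal B_k$ we have $\boldsymbol\Sigma(\hat{\mathbf c}-\mathbf c^{(0)})+\mathbf e=\boldsymbol\Sigma(\mathbf m-\mathbf u_0)$ and $\mathbf Q^\top\mathbf D^{(k)}(r)\mathbf Q\,\boldsymbol\Sigma=(\mathbf G-r\mathbf I)^{-1}(r^k\mathbf I-\mathbf G^k)$. So (3.6) reads

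$$
F_k(r)=r^k\|\mathbf u_0\|^2+\mathbf w^\top(r^k\mathbf I-\mathbf G^k)(\mathbf u_0-\mathbf m)+(1-r^k)L .
$$

By (B.1), $\mathbf G^k(\mathbf u_0-\mathbf m)=\mathbb E\mathbf u_k-\mathbf m$. The gap between the error and the bound is therefore

$$
\Delta_k(r):=\mathbb E\|\mathbf u_k\|^2-F_k(r)=\mathbb E\,\Phi(\mathbf u_k)-r^k\Phi(\mathbf u_0).
$$

Applying (B.2) conditionally on $\mathbf u_{k-1}$ gives

$$
\Delta_k(r)=r\,\Delta_{k-1}(r)+\mathbb E\Big[\mathbf u_{k-1}^\top\big((1-r)\mathbf I-\boldsymbol\Sigma_*\big)\mathbf u_{k-1}\Big],
\qquad \Delta_0(r)=0 .
\tag{B.3}
$$

Since $F_k$ is continuous in $r$, (B.3) holds for all $r<1$.

The quadratic form in (B.3) is nonpositive for $r=r_u$ and nonnegative for $r=r_\ell$. Both rates are nonnegative, so induction gives $\Delta_k(r_u)\le0\le\Delta_k(r_\ell)$. This is (3.7). □

### B.3. Proof of the limit statement (3.8)

For $0\le r<1$, (3.5) gives $\mathbf D^{(k)}(r)\to0$, so $F_k(r)\to(\mathcal E+2\mathbf e_*^\top\mathbf m)/(1-r)$. Thus (3.8) follows from (3.7) once $s_k=\mathbb E\|\mathbf u_k\|^2$ is known to converge.

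The first and second moments of $\mathbf u_k$ are determined by those of $\mathbf u_{k-1}$, with the noise entering only through (2.1). Replacing the pairs $(\mathbf x_k,\epsilon_k)$ by independent copies of $(\mathbf x_1,\epsilon_1)$ therefore leaves $s_k$ unchanged, and we may assume that the maps $T_k$ are i.i.d. Then $\mathbf v_k=T_{k+1}\cdots T_2\mathbf u_0$ has the law of $\mathbf u_k$, while $\mathbf u_{k+1}=T_{k+1}\cdots T_2\mathbf u_1$.

The term $y$ cancels in $T_j\mathbf u-T_j\mathbf v$. The case $y=0$ of (B.1) thus gives $\mathbb E\|T_j\mathbf u-T_j\mathbf v\|^2\le r_u\|\mathbf u-\mathbf v\|^2$. By the triangle inequality in $L^2$ and $k$ applications of this estimate,

$$
\big|\sqrt{s_{k+1}}-\sqrt{s_k}\big|
\le\big(\mathbb E\|\mathbf u_{k+1}-\mathbf v_k\|^2\big)^{1/2}
\le r_u^{k/2}\big(\mathbb E\|\mathbf u_1-\mathbf u_0\|^2\big)^{1/2}.
$$

Since $r_u<1$, the sequence $\sqrt{s_k}$ is Cauchy. □
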